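# Limits of Last-Iterate Convergence in Reward Transformation Counterfactual Regret Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward Transformation Counterfactual Regret Minimization (RTCFR) approximates an Extensive-Form Perfect Equilibrium (EFPE) without averaging strategies. Ren et al. state that its best iterate solves each regularized subproblem at rate $O(1/\sqrt T)$, and deduce that its last iterate converges as the subproblems grow long.

We show that no such rate holds in general. For every regularization weight, there is an open set of zero-sum games, with at most two binary moves per player, in which RTCFR+ stays away from every solution of its first subproblem. This holds for all small perturbations, under simultaneous or alternating updates. With one move per player and simultaneous updates, the stated rate is valid.

For simultaneous updates and all sufficiently small weights and perturbations, we prove two stronger failures. In an explicit game with 14 information sets, exploitability stays above a constant throughout the first subproblem. In another fixed game, it stays above a constant through all reference updates and adaptive perturbation steps of RTCFR+, for suitably chosen subproblem lengths that can exceed any prescribed sequence.

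## 1 Introduction

A Nash Equilibrium (NE) of an Extensive-Form Game (EFG) may prescribe poor play after a mistake. The EFPE [1] addresses this by forcing every action to have probability at least $\epsilon$ and letting $\epsilon$ vanish. Counterfactual Regret Minimization (CFR) [2] can solve the perturbed games [3], but its guarantee concerns the average strategy.

Reward Transformation (RT) [4] aims to remove the averaging. It adds a pull of weight $\mu$ toward a reference strategy, solves the resulting subproblem, and takes the solution as the next reference. In RTCFR, Ren et al. [5] apply this pull separately at each information set and do not pass it up the tree. They also reduce $\epsilon$ whenever the largest information set regret falls below a threshold, a condition they call Information Set Nash Equilibrium (ISNE).

Their Theorem 10 states an $O(1/\sqrt T)$ best-iterate rate within each subproblem. Their Theorem 11 states last-iterate convergence as the number and lengths of the subproblems tend to infinity. Their experiments show rates close to $O(1/T)$, which raises the question of how far the guarantees can be improved.

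In this paper, we show that the guarantees must instead be restricted.

- **The subproblem need not be solved at any rate** (Theorem 2). Two binary moves per player suffice. The failure survives small payoff changes and occurs under the alternating updates used in practice.
- **The error need not shrink with $\mu$** (Theorem 3). With simultaneous updates, one explicit game has constant exploitability for all small $\mu$ and $\epsilon$, under each of the three regret rules in [5].
- **Long subproblems do not repair the algorithm** (Theorem 4). In a fixed game, with simultaneous updates and small $\mu$ and $\epsilon$, any schedule can be made to fail forever. It suffices to lengthen each subproblem by $O(\sqrt t)$ iterations, where $t$ is the total iteration count.

Proposition 1 gives the other side for simultaneous RTCFR+. The stated rate holds if each player moves at most once, or if $\mu$ is large enough for the game.

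## 2 Related Work

### 2.1 Convergence Under Regularization

Perolat et al. [4] and Liu et al. [6] prove last-iterate convergence for regularized dynamics in EFGs. The closest positive result is that of Meng et al. [7, Theorem 4.1]: CFR+ converges in perturbed games when the gradient of a strongly convex regularizer is added to the sequence-form loss. There the regularizer reaches the values of ancestor information sets, so our examples do not contradict that theorem.

The purely local term is used in [5] and in a follow-up [8], whose outer convergence analysis assumes that each subproblem is solved exactly. Local regularization also underlies agent quantal response equilibria [9], which Sokota et al. [10] compute experimentally.

### 2.2 Non-Convergence of Regret Matching

Lee et al. [11] and Cai et al. [12] exhibit non-convergence of unregularized regret matching. Nguyen et al. [13, Theorem 7.1] prove it for a predictive variant. These examples are matrix games without regularization, where RT restores the convergence of RM+. We know of no published counterexample to the convergence of RTCFR.

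We borrow several ideas. Nguyen et al. use a skew-symmetric game to keep two learners identical, and an auxiliary action to set their initial regrets. We extend the first device to all information sets of a tree and use a version of the second. The cyclic influence in Theorem 2 is in the spirit of Jordan's matching pennies [14]. Appendix C adapts the classical averaging method for perturbed planar flows [15].

## 3 Preliminaries

### 3.1 Perturbed Extensive-Form Games

All games are finite, two-player and zero-sum, with perfect recall. Norms are Euclidean unless marked, and $[\cdot]^+=\max(\cdot,0)$ and $[\cdot]^-=\min(\cdot,0)$ act coordinatewise. We write $\mathcal I$ for the information sets of both players.

In the perturbed game $\Gamma^\epsilon$, a behavioral strategy at $I$ has the form

$$x(I)=\epsilon\mathbf 1+\tau\,y(I),\qquad \tau=1-|A(I)|\epsilon>0,$$

where $y(I)$ lies in the simplex. The exploitability $\mathrm{Exp}(x)$ is the sum of the two players' best-response gains in $\Gamma^\epsilon$. Exploitability in the original game is at least as large.

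Let $v^x(I)$ be the vector of counterfactual values. The CFR decomposition [2, 3] states that a deviation $x_i'$ with sequence form $q_i'$ satisfies

$$u_i(x_i',x_{-i})-u_i(x)=\sum_{I\in\mathcal I_i}q_i'[pI]\,\langle v^x(I),x_i'(I)-x_i(I)\rangle,\tag{1}$$

where $pI$ is the parent sequence of $I$.

### 3.2 RTCFR and Adaptive Perturbation

Given a reference $x^r$, Algorithm 1 of [5] computes at each information set

$$\tilde v=v^x+\mu(x^r-x),\qquad r=\tau\big(\tilde v-\langle\tilde v,y\rangle\mathbf 1\big).\tag{2}$$

Only the untransformed value $\langle v^x,x\rangle$ is passed to the parent. The cumulative regret $R$ is updated by one of three rules:

- Regret Matching (RM): $R'=R+r$.
- RM+: $R'=[R+r]^+$. The resulting algorithm is RTCFR+.
- Discounted RM: $R'=a_t[R+r]^++b_t[R+r]^-$, with $a_t,b_t>0$.

The next $y$ is proportional to $[R']^+$, or uniform if that vector is zero. The *default initialization* has $R=0$, with $x$ and $x^r$ uniform. Updates are *simultaneous*, as in the pseudocode of [5], or *alternating* with player 1 first. The experiments in [5] use alternation.

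At the start of each subproblem, $x^r$ is reset to the current strategy and $R$ is retained. Let $r^{\max}(x)$ be the largest untransformed regret at any information set, conditional on reaching it. If $r^{\max}(x)<\delta$, the algorithm multiplies both $\epsilon$ and $\delta$ by $\gamma\in(0,1)$. We call this the *ISNE test*.

For an RM+ step, put $D=R'-R$. We have $\langle r,R\rangle=0$ and $\langle R',D-r\rangle=0$. Each $D_j$ lies between $0$ and $r_j$, and equals $r_j$ when $r_j\ge0$. Hence

$$\|[r]^+\|^2\le\|D\|^2\le\langle r,D\rangle,\qquad \|R'\|^2-\|R\|^2=2\langle r,D\rangle-\|D\|^2\le\|r\|^2.\tag{3}$$

**Definition (Rest Point).** A *rest point* of a subproblem is a profile with $r(I)\le0$ at every $I$.

Rest points solve a continuous variational inequality on a compact convex set, so they exist. They are the only possible limits of RTCFR+ with a fixed reference: at any other limit, $R$ would grow linearly, contrary to (3). We therefore regard them as the solutions of the subproblem. Theorem 3 also covers other readings of the term "saddle point" in [5].

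## 4 Limits of Best-Iterate Convergence in Perturbed Games

This section keeps the reference fixed. All proofs appear in the appendices.

### 4.1 When the Rate Holds

The following bound uses an argument of Meng et al. [7]. We include it to delimit the counterexamples.

**Proposition 1 (Monotone Case).** *Suppose that, for all profiles $x,x'$,*

$$\sum_I\langle v^x(I)-v^{x'}(I),x(I)-x'(I)\rangle\le\lambda\|x-x'\|^2,$$

*and that $\mu>\lambda$. Let $L$ be a Lipschitz constant of $x\mapsto r$, and let $x^\circ$ be a rest point. Simultaneous RTCFR+, started from $R=0$, satisfies*

$$\min_{t\le T}\|x^t-x^\circ\|\le\frac{L\sqrt{|\mathcal I|}}{(\mu-\lambda)\sqrt T}.$$

*Every game admits a finite $\lambda$. If each player moves at most once on every play, then $\lambda=0$ is admissible.*

### 4.2 Failure with Two Moves

The proof of Theorem 10 in [5] applies a matrix-game bound at each information set separately. This step fails because counterfactual values need not be monotone in behavioral strategies.

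**Theorem 2 (Robust Failure of Best-Iterate Convergence).** *For every $\mu>0$, there are a game tree, a nonempty open set of zero-sum payoffs on it, and $\epsilon_0>0$ with the following properties. Each player moves at most twice on every play and always has two actions.*

*Take any payoffs in the open set and any $\epsilon\in[0,\epsilon_0]$. Run RTCFR+ from the default initialization with the reference fixed, using simultaneous or alternating updates. Then the iterates do not converge, and*

$$\inf_t\ \min_{x^\circ\text{ a rest point}}\|x^t-x^\circ\|>0.$$

*For $\epsilon>0$, the same holds in sequence form.*

In the construction, the RT term holds a second move near indifference although one of its actions has a real cost. A small signal from the opponent changes how often that cost is paid. The first move feels this change to first order, while the opponent feels it only to second order. This creates almost one-way influence inside a zero-sum game, and we connect four such links in a cycle.

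### 4.3 Failure for All Small Weights

The game in Theorem 2 depends on $\mu$. We next give a fixed game in which the error does not vanish with $\mu$.

**Definition (Repeated-Throw Game).** Let $p$ be a positive probability vector in $\mathbb R^3$, and let $d,M\ge1$ be integers. In $\Gamma(p,d,M)$, player 1 and then player 2 act as follows, each unobserved by the other.

1. The player chooses actions from $\{1,2,3\}$ until she chooses an action other than 1 or has made $d$ choices.
2. If all $d$ choices were 1, she sees a private uniform signal from $\{1,\dots,M\}$ and makes one last choice, which counts $M$ times.

Let $n_i\in\mathbb Z^3$ count the choices of player $i$. Player 1 receives $\langle n_1,p\times n_2\rangle$, where $\times$ is the cross product.

This is weighted rock-paper-scissors in which rock earns another throw.

**Theorem 3 (Constant Exploitability).** *Consider $\Gamma\big((18,1,1)/20,\,6,\,1\big)$, which has 14 information sets. There are $c,c',\mu_0,\epsilon_0>0$ such that the following holds for all $\mu\in(0,\mu_0]$ and $\epsilon\in[0,\epsilon_0]$.*

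*Run simultaneous RTCFR from the default initialization with the reference fixed, using RM, RM+ or discounted RM. Every iterate satisfies*

$$\mathrm{Exp}(x^t)\ge c,\qquad r^{\max}(x^t)\ge c.$$

*Every iterate also has sequence-form distance at least $c'$ from each profile of exploitability at most $c/2$. These profiles include all rest points.*

Adding $\mu$ times any fixed bounded regularizer to the payoff gives saddle points of exploitability $O(\mu)$. For small $\mu$, Theorem 3 therefore excludes convergence to these points too.

## 5 Limits of Reference Updates and Adaptive Perturbation

### 5.1 Why a New Reference Need Not Help

An unsolved subproblem might still supply a better reference. In the repeated-throw game, however, regret matching rotates along curves of constant *angle* from the equilibrium, while the RT term pulls in the *Euclidean* geometry.

These curves are ellipses in the simplex, and the extra throws make the motion along them uneven. We arrange that almost all of the time is spent near one point, from which the pull toward certain other points of the same ellipse increases the angle. A reference chosen among those points sustains the cycle, and the cycle keeps returning to such references.

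### 5.2 Non-Convergence with Arbitrarily Long Subproblems

**Theorem 4 (Failure of Last-Iterate Convergence).** *There are integers $d,M$ and constants $c,\mu_0,\epsilon_0>0$ such that the following holds in $\Gamma\big((3,2,1)/6,\,d,\,M\big)$. For each $\mu\in(0,\mu_0]$ there is a constant $C_\mu$ with this property.*

*Fix an initial perturbation $\epsilon\in[0,\epsilon_0]$, a threshold $\delta>0$, a factor $\gamma\in(0,1)$, and any positive integers $\bar T_1,\bar T_2,\dots$. There are subproblem lengths*

$$\bar T_n\le T_n\le\bar T_n+C_\mu\sqrt{T_1+\dots+T_{n-1}+\bar T_n}$$

*for which simultaneous RTCFR+, with the default initialization, reference updates and adaptive perturbation, satisfies*

$$\mathrm{Exp}(x^{t,n})\ge c,\qquad r^{\max}(x^{t,n})\ge c$$

*at every iteration of every subproblem. In particular, the ISNE test succeeds only finitely often, and no limit point is an NE or an EFPE.*

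Thus no growth condition on the subproblem lengths yields the last-iterate conclusion of Theorem 11 in [5]. If every $\bar T_n$ equals $T$, then any fixed number of initial subproblems have lengths $T+O(\sqrt T)$.

## 6 Conclusion and Future Work

For simultaneous RTCFR+, the $O(1/\sqrt T)$ best-iterate guarantee holds at every weight when each player moves once. It fails on an open set of games as soon as players may move twice. Reference updates and the ISNE test do not restore convergence in general, even with arbitrarily long subproblems.

These are worst-case results and do not dispute the experiments in [5]. Theorems 3 and 4 use simultaneous updates and exact symmetry, and we have not computed their constants. Theorem 4 chooses the subproblem lengths adversarially, and it does not concern the idealized method that solves every subproblem exactly. Whether its conclusion holds for exactly equal, large lengths, or under alternation, is not settled here.

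## Appendix A. Proof of Proposition 1

Stack the vectors of all information sets. Let $r^\circ\le0$ be the regret at $x^\circ$, and put $S=\sum_{t\le T}\|x^t-x^\circ\|^2$. By (3),

$$\|R'\|^2-\|R\|^2\le2\langle r^\circ,D\rangle+\|r-r^\circ\|^2.$$

Summing gives $\|R^T\|^2\le2\langle r^\circ,R^T\rangle+L^2S\le L^2S$.

The hypothesis and the rest point condition give

$$\langle r^t,y^\circ\rangle=\langle\tilde v^t,x^\circ-x^t\rangle\ge(\mu-\lambda)\|x^t-x^\circ\|^2.$$

Since $R^T\ge\sum_t r^t$, we obtain $(\mu-\lambda)S\le\langle R^T,y^\circ\rangle\le L\sqrt{|\mathcal I|S}$. This proves the bound.

Counterfactual values are polynomials in $x$, so a finite $\lambda$ exists. With one move per player, they equal $Ux_2$ and $-U^\top x_1$ up to constant vectors, for some matrix $U$. The sum in the hypothesis is then zero. ∎

## Appendix B. Proof of Theorem 2

Scaling the payoffs and $\mu$ together does not change the strategies, so assume $\mu=1$.

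**Step 1: Binary updates.** Call the two actions $+$ and $-$. Let $y$ be the probability of $+$, and call $G=\tilde v[+]-\tilde v[-]$ the *gap*. At $\epsilon=0$, the RT term contributes $1-2y$ to $G$, and $r=G(1-y,-y)$. If $N=\|R\|>0$ and $N\ge2|G|$, direct calculation gives

$$y'=\operatorname{clip}_{[0,1]}(y+\eta G),\qquad \eta=\frac{y^2+(1-y)^2}{\|R\|_1+G(1-2y)}\in\Big[\frac1{4N},\frac2N\Big].\tag{4}$$

Each step increases $N^2$ by at most $G^2$, and an unclipped step increases it by at least $G^2/2$. If the strategy is pure and the gap favors the action played, then $R$ does not change.

We analyze one game at $\epsilon=0$, allowing an arbitrary error of size at most $\nu$ in every gap at every update. Small changes to the payoffs and to $\epsilon$ produce such errors in the coordinates $y$, uniformly over profiles. This will give the open set and $\epsilon_0$.

**Step 2: The game.** Choose parameters in the following order: $\theta$ small, $\sigma/\theta$ small, $M$ such that $\kappa=M\sigma\theta/2$ is large, $N_0$ large, $\Lambda$ large, and $\nu$ small.

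Player 1 owns *roots* 1 and 3, and player 2 owns roots 2 and 4. Each also owns a *starter*. Chance privately, independently and uniformly sends each player to one of her three information sets. After choosing $a\in\{+1,-1\}$ at root $j$, she sees a private uniform signal $m\in\{1,\dots,M\}$ and moves at the *child* $(j,a,m)$. Neither player observes the other.

Let $p_{j,a}$ be the probability of $a$ at root $j$. Let $\chi_{j,a,m}$ and $\zeta_i$ be the probabilities of $+$ at a child and at starter $i$. Define

$$z_j=p_{j,+}-p_{j,-},\qquad z_{j+4}=-z_j,\qquad s_j=z_{j-1}+(1-2\theta)z_{j+1}.$$

Thus index $j+4$ denotes root $j$ with its actions exchanged, and $s_j$ depends only on the opponent of the owner of root $j$. Writing $\zeta$ for that opponent's starter probability, set, for $j=1,\dots,4$,

$$W_j=-\sum_{a,m}p_{j,a}\chi_{j,a,m}\big(1-\sigma(s_j-a\theta)+16\zeta\big)-\kappa p_{j,+}(1+4N_0\zeta).$$

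The expected payoff of player 1 is

$$u_1=W_1+W_3-W_2-W_4+\Lambda(4\zeta_1\zeta_2-\zeta_1+\zeta_2).$$

This expression is bilinear in the sequence forms. To realize a monomial, divide its coefficient by the chance probability of its signals, and add the result to every leaf extending its two sequences.

With $\xi_{j,a}=\sigma(s_j-a\theta)/2$, the gap at a child is

$$G=2(\xi_{j,a}-\chi_{j,a,m})-16\zeta.$$

Note that $|\xi_{j,a}|\le\sigma$. Suppose that $\zeta=0$, $\chi\le2\sigma$, and the child's norm is at least 4. Then $|G|\le7\sigma$ and $2\eta\le1$. By (4), $\chi'\le2\sigma$ and

$$|\chi'-[\xi]^+|\le(1-2\eta)\,|\chi-[\xi]^+|+\eta\nu.\tag{5}$$

When $\zeta=0$ and all children have $\chi\le2\sigma$, the gap at root $j$ satisfies

$$\frac{G_j}{\kappa}=\frac{2}{\sigma\theta M}\sum_m(\chi_{j,-,m}-\chi_{j,+,m})-1+O\Big(\frac\sigma\theta+\frac1\kappa\Big).$$

Indeed, the other terms of $W_j$ and the terms from $W_{j\pm1}$ contribute $O(M\sigma^2)$, and the RT term contributes at most 1.

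Put $e=\sigma\theta/32$. Say that a child *tracks* if $|\chi-[\xi]^+|\le2e$. If the children of root $j$ track, then

$$\big|G_j/\kappa-\operatorname{clip}_{[-1,1]}(s_j/\theta)\big|\le\tfrac12.\tag{6}$$

The clipping function is odd, so (6) is unaffected by exchanging actions. From now on, root gaps and norms are measured in units of $\kappa$.

A *tick* is one simultaneous update or one player's alternating update. Every information set is updated at least once in two ticks, using the current profile.

**Step 3: Initialization.** Up to terms bounded independently of $\Lambda$, the two starter gaps are $\Lambda(4\zeta_2-1)$ and $-\Lambda(4\zeta_1+1)$. Hence $\zeta_2=0$ from its first update onward.

The first two regret vectors of starter 1 are approximately $(\Lambda/2,0)$ and $(\Lambda/2,\Lambda)$. Its third update subtracts about $2\Lambda/3$ from the first coordinate. Thereafter $\zeta_1=0$.

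In either update order, each root and child sees $\zeta\in\{1/2,1\}$ at its first update, and therefore moves to action $-$. Child norms then lie in $[4,9]$ and root norms in $[N_0/2,3N_0]$.

While $z_1\le-1/2$ and $z_2=z_3=z_4=-1$, we have $s_1=2\theta$ and $s_2,s_3,s_4\le-2\theta$. Roots 2, 3 and 4 and their children therefore remain fixed, and these children track. The temporary positive values of $\zeta_1$ only reinforce this.

By (5), the children of root 1 come within $e$ of their constant targets after a bounded number of ticks. Root 1 moves by only $O(1/(\theta N_0))$ meanwhile. We restart the tick counter $t$ at such a time, with both starters at zero. All tracking errors are then at most $e$, all child norms are at most 10, and $z_1\le-1/2$.

**Step 4: The cycle.** Phase $j\ge1$ starts with

$$z_{j-1}=z_{j-2}=z_{j-3}=1,\qquad z_j\le-\tfrac12,$$

and ends when $z_j=1$. Step 3 starts phase 1. We prove by induction over ticks that all children track and that the phases follow one another. We also maintain that, during phase $j$, every root norm lies in

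$$\big[\,N_0/2+c_1\lfloor(j-1)/4\rfloor,\ \ 4N_0+19j\,\big],\tag{7}$$

where $c_1>0$ is absolute. All root norms are then $\Theta(n_j)$, where $n_j=N_0+j$. The implied constants in this step are absolute.

*Roots.* During phase $j$, we have $s_j\ge2\theta$, so $G_j\in[1/2,3/2]$ by (6). Let $N$ be the norm of root $j$ at the start of the phase. In $16N$ updates, this norm grows by at most 18. By (4), the root therefore reaches $z_j=1$ after between $N/4$ and $16N$ updates. All but the last are unclipped, so its norm grows by an amount in $[c_1,18]$.

Root $j-1$ remains fixed because $s_{j-1}\ge2\theta$. Root $j+1$ has $s_{j+1}=z_j-1+2\theta$, so it remains at $-1$ until $z_j>1-3\theta$. Only $O(\theta n_j+1)$ ticks of the phase then remain. In that time, both its position and its norm change by $O(\theta+1/N_0)\le1/2$.

Hence $z_{j+1}\le-1/2$ throughout the phase. This gives $s_{j-2}\ge1$, so root $j-2$ also remains fixed. The next phase therefore starts as required, and (7) is preserved.

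*Children.* The phase lengths give $t=O(n_j^2)$. Every root norm is therefore $\Omega(N_0+\sqrt t)$. Over two ticks, each target $\xi$ moves by at most

$$\Delta=O\big(\sigma/(N_0+\sqrt t)\big).$$

Each child norm is at most $10+7\sigma\sqrt t$, so its step size satisfies $\eta\ge1/(40+28\sigma\sqrt t)$. Our parameter choices give $\Delta\le3\eta e$ and $\nu\le e$. By (5), the tracking error up to the child's next update is at most

$$(1-2\eta)2e+\eta e+3\eta e=2e.$$

This completes the induction.

**Step 5: Separation from rest points.** Every root visits both pure coordinates infinitely often, so the iterates do not converge.

During phase $j$, if $z_j\le1-\theta$, then root $j$ has a regret of at least $\theta/4$. Otherwise $s_{j+1}>\theta$, and root $j+1$ has a regret of at least $3/8$. Regrets are Lipschitz in the profile, so these iterates are uniformly separated from all rest points. None of the finitely many earlier iterates is a rest point, since the algorithm would have stayed there.

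For $\epsilon>0$, the map to sequence form is a homeomorphism of compact sets, so it preserves positive separation. ∎

## Appendix C. Proof of Theorem 3

We reduce the dynamics to a single learner, prove a criterion that keeps it away from equilibrium, and verify the criterion. Steps 1 and 2 apply to every $\Gamma(p,d,M)$. Constants $c,C>0$ may change between occurrences and are uniform for small $\mu$ and $\epsilon$.

**Step 1: Synchronization.** Define

$$\psi(x)=1+x_1+\dots+x_1^{d-1}+Mx_1^d,\qquad \hat p=(p-\epsilon\mathbf 1)/\tau,$$

where $x_1$ now denotes the probability of action 1.

**Lemma 5.** *If all information sets of both players have the same strategy $x=\epsilon\mathbf 1+\tau y$ and reference $x^r=\epsilon\mathbf 1+\tau y^r$, then they all have the regret*

$$r=\tau^2\big(\psi(x)\,\hat p\times y+\mu g\big),\qquad g=y^r-y-\langle y^r-y,y\rangle\mathbf 1.\tag{8}$$

*Proof.* The game is symmetric, and the opponent's expected count vector is $\psi(x)x$. A choice $a$ counted once therefore earns $\psi(x)(p\times x)_a$. At a final information set, the multiplier $M$ cancels the chance probability $1/M$.

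Earlier choices contribute a term independent of $a$. Later choices contribute zero, since $\langle x,p\times x\rangle=0$. Thus $v^x(I)=\psi(x)\,p\times x$ up to a multiple of $\mathbf 1$.

Next, $p\times x=\tau\,p\times(y-\hat p)$. Both $p-\hat p$ and $y-\hat p$ are orthogonal to $\mathbf 1$, so their cross product is a multiple of $\mathbf 1$. Hence $p\times x=\tau\,\hat p\times y$ up to such a multiple. Substitution in (2) gives (8). ∎

Under simultaneous updates from the default initialization, all information sets therefore share one state forever.

**Step 2: A barrier around equilibrium.** Put

$$u=\frac{\hat p}{\|\hat p\|},\qquad \ell=\frac1{\langle y,u\rangle},\qquad w=\ell y-u\in u^\perp.$$

Let $(\rho,\phi)$ be polar coordinates of $w$, with $\phi$ increasing in the direction $u\times w$. The *radius* $\rho$ is the tangent of the angle between $y$ and $u$. Let $\bar\rho>0$ be the smallest radius on the boundary of the simplex. We choose these coordinates smoothly in $\epsilon$.

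For $0<\rho<\bar\rho$, define the *drift*

$$\mathcal M(\rho,y^r)=\int_0^{2\pi}\langle y^r-y,\,y-\hat p\rangle\,\frac{\ell}{\psi}\,d\phi.\tag{9}$$

**Lemma 6.** *Suppose that, at $\epsilon=0$, we have $0<\rho_0<\bar\rho$ and $\mathcal M(\rho_0,\cdot)>0$ on a compact set $K$ of references. Then there is $h\in(0,\rho_0/4)$ such that the following holds for all small $\mu>0$ and $\epsilon\ge0$.*

*Fix $y^r\in K$. Start at radius $\rho\ge\rho_0-2h$, with $R^0=0$ or $y$ proportional to $[R^0]^+\ne0$.*

1. *Under each of the three regret rules, every radius is at least $\min(\rho,\rho_0)-h$, and $\hat p\times y$ always has a coordinate at least $c$.*
2. *Fix an arc $\Phi$ of positive length. Under RM+, for every $J\ge0$, the iterate has radius at least $\rho_0$ and angle in $\Phi$ after some number of steps in*
$$\big[J,\ J+C_\mu(1+\|R^0\|+\sqrt J)\big],$$
*where $C_\mu$ may also depend on $\Phi$.*

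*Proof.* Choose $h$ so that, for small $\epsilon$, the annulus $\mathcal A=\{|\rho-\rho_0|\le4h\}$ lies in $\{0<\rho<\bar\rho\}$ and has drift at least $c$ for all references in $K$.

At radius at least $\rho_0-4h$, the vector $\hat p\times y$ has norm at least $c$ and is orthogonal to the positive vector $\hat p$. It therefore has a coordinate at least $c$ and one at most $-c$. For small $\mu$, so does $r$.

The vector $[R+r]^+$ is nonzero. If $R=0$, this holds because $r$ has a positive coordinate. Otherwise, $\langle R+r,[R]^+\rangle=\|[R]^+\|^2>0$.

*A convex potential.* If $R$ and $R+r$ are both positive, then (8) gives

$$w'=w+sF,\qquad s=\frac{\tau^2}{\langle R+r,u\rangle},\qquad F=\omega\,u\times w+\mu\big(g-\langle g,u\rangle(u+w)\big),$$

where $\omega=\psi\|\hat p\|/\ell\ge c$. Since $g\perp u+w$,

$$\langle F,w\rangle=\mu\beta,\qquad \beta=\frac{1+\rho^2}{\|\hat p\|}\langle y^r-y,y-\hat p\rangle.$$

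The angular mean $\bar\beta(\rho)$ of $\beta/\omega$ equals $(1+\rho^2)\mathcal M/(2\pi\|\hat p\|^2)$, so it is at least $c$ on $\mathcal A$. The function

$$k(\rho,\phi)=\int_0^\phi(\bar\beta-\beta/\omega)\,d\phi'$$

is smooth and periodic. Multiply it by a fixed smooth cutoff that equals 1 near $\mathcal A$ and is supported in $\{0<\rho<\bar\rho\}$. Then

$$H(w)=\tfrac12\|w\|^2+\mu k(w)$$

is convex on the whole plane for small $\mu$. On $\mathcal A$,

$$\langle\nabla H,F\rangle=\mu\beta+\mu\omega\,\partial_\phi k+O(\mu^2)=\mu\omega\bar\beta+O(\mu^2)\ge c\mu.$$

*One step.* Suppose the current radius is at least $\rho_0-4h$. There are three cases.

(a) *Some coordinate of $R+r$ is nonpositive.* The new strategy is on the boundary, so its radius is at least $\bar\rho$. This includes the case $R=0$.

(b) *$R+r>0$ and $w\in\mathcal A$.* Then $R>0$, and convexity gives $H(w')\ge H(w)+c\mu s$, whatever the size of $s$.

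(c) *$R+r>0$ and $\rho>\rho_0+4h$.* Write $R+r=[R]^++E$, where $E=r+[R]^-$. Then $E\perp[R]^+$ and $\langle E,u\rangle\le\langle r,u\rangle\le C\mu$. A coordinate with $r_j\le-c$ must have $R_j>0$, so $\|E\|\ge c$. The Cauchy–Schwarz inequality now gives

$$\cos^2\angle(R+r,u)\le\cos^2\angle([R]^+,u)+C\mu^2.$$

For small $\mu$, the new radius is at least $\rho_0+2h$.

Put $H_+=(\rho_0+h)^2/2$. Cases (a) and (c) give $H(w')\ge H_+$, and case (b) increases $H$. By induction, $H$ never falls below the smaller of its initial value and $H_+$. Since $H=\rho^2/2+O(\mu)$, the radius stays in the range where the three cases apply. This proves part 1.

*Recurrence under RM+.* By (3), the norms $N_j=\|R^j\|$ satisfy

$$N_0^2+cj\le N_j^2\le N_0^2+Cj.$$

Starting at any index $a$, the sum of $1/N_{j+1}$ therefore exceeds any given constant within $O(1+N_0+\sqrt a)$ steps. In case (b), $s\ge c/N_{j+1}$. Thus, after $C_\mu(1+N_0)$ steps, we have $H\ge H_+$ permanently, and the radius is at least $\rho_0$.

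For every step with $R\ne0$, clipped or not,

$$\langle u\times w,w'\rangle=\frac{\langle u\times w,D\rangle}{\langle R',u\rangle}.$$

By (3) and (8), $\tau^2\omega\langle u\times w,D\rangle\ge\|D\|^2-C\mu\ge c$. Also, $\langle R',u\rangle=\Theta(\|R'\|)$ and $\|w'-w\|=O(1/\|R'\|)$.

After a bounded number of steps, the angle therefore advances by $\Theta(1/N_{j+1})$ per step, and by less than the length of $\Phi$. From $a=\max\{J,C_\mu(1+N_0)\}$, it makes a full turn within $O(1+N_0+\sqrt a)$ steps and cannot skip $\Phi$. This proves part 2. ∎

**Step 3: Positive drift.** Let $\epsilon=0$, $o=\mathbf 1/3$ and $P=\mathrm{Id}-p\mathbf 1^\top$. Then $Pu=0$ and

$$\ell(y-p)=Pw,\qquad y-p=\|p\|Pw+O(\rho^2).\tag{10}$$

Expand (9) using $\int w\,d\phi=0$ and $\int ww^\top d\phi=\pi\rho^2(\mathrm{Id}-uu^\top)$. With $\psi$ and its derivative in $x_1$ evaluated at $p$,

$$\mathcal M(\rho,o)=\frac{\pi\rho^2\|p\|}{\psi}\Big[\frac{\psi'}{\psi}\langle P^\top(p-o),P^\top e_1\rangle-\operatorname{tr}PP^\top\Big]+O(\rho^3).$$

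The bracket equals

$$\frac{\psi'}{\psi}(3p_1-1)\|p\|^2-1-3\|p\|^2.$$

In the game of Theorem 3, $p_1=0.9$, $\|p\|^2=0.815$, $\psi=5.217031$ and $\psi'=14.96944$. The bracket exceeds $2.8\cdot1.7\cdot0.815-3.445>0$. Lemma 6 therefore applies with $K=\{o\}$ and a small $\rho_0$ below the radius of $o$.

**Step 4: Exploitability.** Player 1 reaches her first information set with probability one. Her untransformed regret there is $\tau^2\psi\,\hat p\times y$, which has a coordinate at least $c$ by Lemma 6. Deviating only there gains this amount. Hence $\mathrm{Exp}\ge c$ and $r^{\max}\ge c$.

Exploitability is Lipschitz in the sequence form, uniformly in $\epsilon$, which gives $c'$. At a rest point, every untransformed counterfactual regret is at most $2\mu$. By (1), its exploitability is at most $2\mu|\mathcal I|$, which is at most $c/2$ for small $\mu$. ∎

## Appendix D. Proof of Theorem 4

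We first find a sector of references with positive drift, and then end every subproblem in that sector.

**Step 1: Choosing the game.** Take $p=(3,2,1)/6$ and $\epsilon=0$. The points of radius $\rho_0<\bar\rho$ form an ellipse in the simplex. Let $y^\circ$ be its unique point with smallest first coordinate. By (10), as $\rho_0\to0$, the direction of $y^\circ-p$ tends to that of

$$-PP^\top e_1=\tfrac1{12}(-9,4,5).$$

This vector has positive inner product with $o-p=(-1,0,1)/6$. It has nonzero inner product with $(0,1,-1)$, the tangent direction of the ellipse at $y^\circ$.

We can therefore fix a small $\rho_0$, below the radius of $o$, and a point $y^\dagger$ on the ellipse near $y^\circ$, such that

$$\langle o-y^\circ,y^\circ-p\rangle>0,\qquad\langle y^\dagger-y^\circ,y^\circ-p\rangle>0.\tag{11}$$

As $M\to\infty$, the weight $M\ell/\psi$ converges uniformly on the ellipse to $\ell y_1^{-d}$. As $d\to\infty$, the latter weight, once normalized, concentrates at $y^\circ$. By (9) and (11), we may fix $d$ and then $M$ so that

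$$\mathcal M(\rho_0,o)>0,\qquad\mathcal M(\rho_0,y^\dagger)>0.$$

**Step 2: A sector of references.** By continuity, $\mathcal M(\rho_0,\cdot)$ is positive at all points of the ellipse whose angle lies in some closed arc $\Phi$ of positive length. This function is affine in the reference and negative at $p$. Curves of constant angle are straight rays from $p$. It is therefore positive on the whole sector

$$S=\{y\text{ in the simplex}:\ \rho\ge\rho_0,\ \phi\in\Phi\}.$$

Let $K$ be a compact neighborhood of $S\cup\{o\}$ in the simplex on which it remains positive. Apply Lemma 6 to this $K$ and $\Phi$. Write $S_\epsilon$ for the sector defined by the coordinates for $\epsilon$. These coordinates differ from those for $\epsilon=0$ by $O(\epsilon)$. For small $\epsilon_0$ and all $\epsilon\le\epsilon_0$, every point of the simplex within $O(\epsilon_0)$ of $S_\epsilon$ therefore lies in $K$.

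**Step 3: Choosing the lengths.** The first subproblem has reference $o\in K$ and initial radius at least $\rho_0$. Lemma 6 lets us end it in $S_\epsilon$, with $T_1$ in the required range.

Suppose a subproblem ends at $y\in S_\epsilon$. Let $\epsilon'\in\{\epsilon,\gamma\epsilon\}$ be the next perturbation. In the new coordinates, the next reference is $y^r=y+O(\epsilon-\epsilon')$, which lies in $K$. The radius of $y$ is at least $\rho_0-O(\epsilon_0)$.

The algorithm evaluates its first new iteration at the inherited behavioral strategy, whose coordinate is $y^r$. This changes the regret by $O(\epsilon-\epsilon')$ relative to a step evaluated at $y$, and preserves synchronization.

A step evaluated at $y$ would have radius at least $\rho_0-h-O(\epsilon_0)$ by Lemma 6, and regret norm at least $c$ by (3). The actual step therefore has radius at least $\rho_0-2h$ when $\epsilon_0$ is small. Lemma 6 applies from this state onward. It keeps the radius at least $\rho_0-3h$ and provides a return to $S_{\epsilon'}$.

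The decrements of $\epsilon$ sum to at most $\epsilon_0$. By (3), the regret norm after $t\ge1$ total iterations is therefore $O(\sqrt t)$. Part 2 of Lemma 6, with $J=\bar T_n-1$, now gives a length $T_n$ in the stated range. This completes the induction.

**Step 4: Conclusion.** Every iterate has radius at least $\rho_0-3h>0$. Step 4 of Appendix C gives $\mathrm{Exp}\ge c$ and $r^{\max}\ge c$ throughout. The ISNE test can succeed only while $\delta>c$, so it succeeds finitely often. Every limit point has exploitability at least $c$ in the original game, so it is neither an NE nor an EFPE. ∎
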